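# The cross-entropy method with slow covariance updates is a random polynomial time algorithm for convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyse two standard heuristics which draw points from a Gaussian distribution, rank them, and refit the mean and the full covariance matrix. Let $f$ be a quasiconvex function on $\mathbb R^n$ without plateaus, and let a sublevel set $K$ contain a ball of radius $r$ within distance $R\ge r$ of the starting point. Put $L=\log(8nR/r)$. With initial standard deviation $R$ and a covariance learning rate of order $1/(n^2L)$, up to logarithms, the cross-entropy method finds a point of $K$ with probability at least $9/10$ after
$$O\big(n^3L^2\log^3(nL)\big)$$
comparisons. For a fixed elite fraction and $L\ge C\log n$, no choice of sample size and constant learning rates (the covariance rate being at most $1/2$) gains more than a power of $\log(nL)$. For convex Lipschitz functions and sufficiently small inverse-polynomial learning rates, we also prove a polynomial bound for the rank-$\mu$ CMA evolution strategy without evolution paths or step-size control. Exact real arithmetic is assumed.

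## 1. Introduction

Random search in a convex set is efficient only if the steps are adapted to the shape of the set. Faigle, Gademann and Kern [6] showed that this adaptation, called rounding, can itself be done with random points instead of the ellipsoid method. One of their aims was a method for linear programming that uses no traditional techniques: round, sample, cut at the objective value, and repeat. To make it practical, they let the search directions change while the search was running [6, Section 6]. They tested this variant but did not analyse it.

Methods which sample the current body almost uniformly are by now well understood (cf. [2, 15]). The methods in common use, however, take the shortcut much further. They keep only a mean and a covariance matrix, and adjust both after every handful of trial points. Two prominent examples are the cross-entropy method [21, 11] and the covariance matrix adaptation evolution strategy (CMA-ES) [9]. In this paper we show that basic forms of both solve convex programs in polynomial time if the covariance is learned slowly enough. For the first, we determine the complexity up to logarithmic factors.

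We write $B_r$ for the Euclidean ball of radius $r$ about the origin. A function is *quasiconvex* if its sublevel sets are convex. The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change from line to line. Arithmetic, comparisons and Gaussian sampling are taken to be exact.

**Gaussian search**

*Input:* a function $f:\mathbb R^n\to\mathbb R$, accessed by comparisons; a point $m_0$; a radius $R$; a sample size $N$; learning rates $0<\alpha\le1$ and $0<\beta\le\frac12$.

*Initialization:* $m:=m_0$, $\Sigma:=R^2I$.

*Iteration:*

1. Let $\Sigma=HH^T$ be the Cholesky factorization. Draw independent standard Gaussian vectors $z_1,\dots,z_N$. Renumber them so that the points $x_i=m+Hz_i$ satisfy $f(x_1)\le\dots\le f(x_N)$, breaking ties at random.
2. Compute $\bar z$ and $S$ by one of the two rules below.
3. Put $m:=m+\alpha H\bar z$ and $\Sigma:=H(I+\beta S)H^T$.

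The cross-entropy method uses the sample mean and covariance of the $k$ best points, the *elite*:
$$\bar z=\frac1k\sum_{i\le k}z_i,\qquad S=\frac1{k-1}\sum_{i\le k}(z_i-\bar z)(z_i-\bar z)^T-I.\tag{CE}$$
The rank-$\mu$ update of CMA-ES uses weights $w_1\ge\dots\ge w_N=0$ with sum 1:
$$\bar z=\sum_iw_iz_i,\qquad S=\sum_iw_iz_iz_i^T-I.\tag{W}$$

Our main result needs neither smoothness nor a bound on any condition number.

**Theorem 1.1.** *Let $f$ be quasiconvex, let $K=\{f\le f_0\}$, and suppose that $\{f=s\}$ has measure zero for each $s>f_0$. Assume $a+B_r\subseteq K$, where $|a-m_0|\le R$ and $0<r\le R$. Let $2\le k\le N/2$,*
$$\ell=\log\frac N\beta,\qquad L\ge\log\frac{nNR}{\beta r},\qquad \beta\le\frac{c\,\alpha}{n^2L\,\ell^3}.$$
*Then, with probability at least $9/10$, rule (CE) draws a point of $K$ within $CnL/\beta$ iterations. If $k\ge CnL$, the same holds with the divisor $k$ in place of $k-1$.*

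For example, take $N=4$, $k=2$ and $\alpha=1$. The method then draws four points, moves to the midpoint of the best two, and mixes the outer product of their difference into $\Sigma$. With $L_0=\log(8nR/r)$, the choice $\beta=c/(n^2L_0\log^3(nL_0))$ is admissible for $L=L_0+\log(1/\beta)$. The number of comparisons is
$$O\big(n^3L_0^2\log^3(nL_0)\big).\tag{1.1}$$
Both exponents in (1.1) are those of the method itself.

**Theorem 1.2.** *Let $n\ge4$, $L\ge C\log n$ and $r=e^{-L}$. Let $2\le k<N$, $0<\alpha\le1$ and $0<\beta\le\frac12$ be arbitrary, and suppose*
$$NT\le c\,\frac kN\cdot\frac{n^3L^2}{\log^3(nL)}.$$
*Then there is a convex 1-Lipschitz function with a sublevel set $K=p+B_r$, $|p|\le1$, such that rule (CE), started with $m_0=0$ and $R=1$, draws a point of $K$ within $T$ iterations with probability at most $1/10$.*

Rule (W) may increase the volume of the search distribution, so it requires a different argument.

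**Theorem 1.3.** *Let $f$ be convex and $G$-Lipschitz, with a minimizer $a$ satisfying $|a-m_0|\le R$. Let $0<\varepsilon\le GR$,*
$$L\ge\log\frac{nNGR}{\beta\varepsilon},\qquad \alpha\le\frac c{N^2n^2L},\qquad\beta\le\frac{c\,\alpha}{N^4n^4L^3}.$$
*Then, for any weights as in (W), with probability at least $9/10$ a point $x$ with $f(x)\le f(a)+\varepsilon$ is drawn within $CNn^2L^2/\beta$ iterations.*

With the largest admissible rates this is $O(N^7n^8L^6)$ iterations. We have not tried to optimize these exponents.

We know of no earlier bound for either method on general convex functions that is polynomial in the dimension and the logarithm of the accuracy. For the cross-entropy method there are asymptotic results for discrete problems [4] and for modified procedures [10]. Linear convergence with covariance adaptation has been proved on convex quadratic functions and their monotone transforms [1, 7]. For the $(1+1)$-strategy with a fixed covariance shape, rates are known on smooth strongly convex functions, and they depend on the condition number [18]. Algorithms designed for the purpose need fewer queries than (1.1), cf. [14]. Our subject is what the existing heuristics achieve.

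The proofs follow the pattern of the ellipsoid method: the target stays at a controlled distance in the current metric while the volume decreases. Related potentials for Gaussian methods that use function values occur in bandit optimization, cf. Lattimore and György [12]. Lee and Valiant [13] used Gaussian dilations and the logarithm of the objective to construct cutting planes, and Lemma 5.1 is akin to their idea. The new point is Lemma 2.3: selection cannot reduce the variance in the direction of a distant better point without also moving the mean towards that point.

Section 2 contains the geometric inequalities and Section 3 introduces the potential. Theorems 1.1, 1.3 and 1.2 are proved in Sections 4, 5 and 6. Section 7 returns to convex programming.

## 2. Gaussian measures on convex sets

Let $\gamma$ be the standard Gaussian measure, and let $A\subseteq\mathbb R^n$ be convex with $q=\gamma(A)>0$. Let $\mathbb E_A$, $\mu$ and $\Gamma$ denote expectation, mean and covariance under $\gamma$ conditioned on $A$. We use four known facts.

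- **(G1)** $\Gamma\preceq I$ (Brascamp and Lieb [3]).
- **(G2)** The closure of $A$ contains $\mu+\Gamma^{1/2}B_1$ (cf. [15, Lemma 2.1]).
- **(G3)** A real log-concave variable satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$ (cf. [17]).
- **(G4)** $\liminf_{h\downarrow0}(\gamma(A+B_h)-q)/h\ge\sqrt{2/\pi}\,\min(q,1-q)$, by Gaussian isoperimetry (cf. [16]).

Jensen's inequality gives $e^{|\mu|^2}\le\mathbb E_Ae^{\langle\mu,z\rangle}\le e^{|\mu|^2/2}/q$. Hence
$$|\mu|^2\le2\log(1/q).\tag{2.1}$$

**Lemma 2.1.** *Let $y\in A$, and let $\psi$ be the positive part of an affine function. Then*
$$\int_A\Big[\psi\cdot\big(n+\langle y,z\rangle-|z|^2\big)-\langle\nabla\psi,y-z\rangle\Big]\,d\gamma(z)\ge0 .$$

**Proof.** The sets $y+s(A-y)$ increase with $s>0$. Hence so does the integral of $\psi\,d\gamma$ over them, which equals
$$(2\pi)^{-n/2}s^n\int_A\psi\big(y+s(z-y)\big)\,e^{-|y+s(z-y)|^2/2}\,dz .$$
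Differentiate at $s=1$, using dominated convergence. □

For $\psi=1$ we obtain
$$\nu_A(y):=\frac d{ds}\gamma\big(y+s(A-y)\big)\Big|_{s=1}=\int_A\big(n+\langle y,z\rangle-|z|^2\big)d\gamma\ge0.\tag{2.2}$$
In particular,
$$\langle y,\mu\rangle\ge-n\qquad\text{for all }y\in A.\tag{2.3}$$

The next lemma says that conditioning removes a definite amount of variance. For symmetric sets, inequalities of this kind are studied in [5].

**Lemma 2.2.** $\operatorname{tr}(I-\Gamma)\ge(1-q)/3$.

**Proof.** If $\Gamma$ has an eigenvalue below $1/4$, this follows from (G1). Otherwise, replacing $A$ by its closure, we have $\mu+B_{1/2}\subseteq A$ by (G2). Thus $\mu+(1+h)(A-\mu)\supseteq A+B_{h/2}$. By (2.2) and (G4),
$$q\operatorname{tr}(I-\Gamma)=\nu_A(\mu)\ge\tfrac12\sqrt{2/\pi}\;q(1-q)\ge q(1-q)/3.\qquad\square$$

**Lemma 2.3.** *Let $y\in A$ and $b\ge2$. If $1/q$ and $|y|$ are at most $e^{b^2/4}$, then*
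$$y^T(I-\Gamma)y\le2b|y|\big(\langle y,\mu\rangle+3n\big).$$

**Proof.** We may assume $D:=|y|>0$. Let $t=\langle y,z\rangle/D$ and $\bar t=\mathbb E_At$. By (G1) and (2.1),
$$|\bar t|\le\mathbb E_A|t|\le(1+b^2/2)^{1/2}\le b .$$
Also $D\,\mathbb P_A(t\le-b)\le De^{-b^2/2}/q\le1$.

Apply Lemma 2.1 with $\psi=(t+b)_+$ and discard the term $-\psi|z|^2$. Since $\psi t\le t^2+bt$ everywhere, we get
$$D-1-b\le\mathbb E_A\big[(D-t)1_{t>-b}\big]\le\mathbb E_A\big[\psi\cdot(n+Dt)\big]\le2nb+D\big(\mathbb E_At^2+b\bar t\,\big).$$
By (2.3), $D\bar t^{\,2}\le bD|\bar t|\le b(D\bar t+2n)$. Therefore
$$D(1-\operatorname{Var}_At)\le2bD\bar t+4nb+b+1\le2b(D\bar t+3n).$$
Multiply by $D$. □

For the lower bound we need a converse to Lemma 2.2. The proof is Nazarov's argument [19].

**Lemma 2.4.** *If $A$ is a polytope with at most $2n$ facets, then $\operatorname{tr}(I-\Gamma)\le C\log(2n)/q$.*

**Proof.** Let the facet $F_j$ lie in the hyperplane $\langle u_j,z\rangle=h_j$, where $u_j$ is the outer unit normal, and let $\sigma_j$ be its Gaussian surface measure. The divergence theorem gives
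$$\operatorname{tr}(I-\Gamma)=|\mu|^2+\frac1q\sum_jh_j\sigma_j .$$
The sets $F_j+\mathbb R_+u_j$ have disjoint interiors. For $h_j\ge0$, such a set has Gaussian measure
$$\sigma_j\int_0^\infty e^{-h_jt-t^2/2}dt\ge\frac{c\,\sigma_j}{1+h_j}.$$
With $b=\sqrt{2\log(2n)}$, the facets with $h_j\le b$ thus contribute at most $Cb^2$ to the sum. Each other facet contributes at most $h_je^{-h_j^2/2}\le b/(2n)$. Finally use (2.1). □

## 3. A potential function

Fix a ball $a+B_r$ inside the target set $K$, with $|a-m_0|\le R$ and $r\le R$. Let $\xi$ be uniform in $\{-1,1\}^n$ and independent of the algorithm. The *test point* $a+r\xi/\sqrt n$ lies in this ball. In the coordinates $z$ of the current iteration it is
$$y=H^{-1}\big(a+r\xi/\sqrt n-m\big).$$
Put
$$\Psi=\mathbb E_\xi|y|^2=(a-m)^T\Sigma^{-1}(a-m)+\frac{r^2}n\operatorname{tr}\Sigma^{-1}.$$
The triangle inequality and Pinelis' bound $\mathbb P(|\sum\xi_iv_i|\ge s)\le2\exp\big(-s^2/(2\sum|v_i|^2)\big)$ for vectors $v_i$ [20] give
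$$|y|^2\le2n\Psi,\qquad\mathbb P_\xi\big(|y|>(1+b)\sqrt\Psi\big)\le2e^{-b^2/2}.\tag{3.1}$$

For a parameter $0<\eta\le1$, let $\kappa=\eta r^2/n$ and define
$$V=\eta\Psi+\log\det(\Sigma/\kappa)-n+1 .$$
We write $V_t$ for its value after $t$ iterations.

**Lemma 3.1.** *We always have*
$$V\ge1,\qquad\eta\Psi\le2V+2n,\qquad\|\Sigma\|\le\kappa e^V.$$
*Moreover, $V_0\le2+n\log\big(nR^2/(\eta r^2)\big)$.*

**Proof.** If $s_1,\dots,s_n$ are the eigenvalues of $\kappa\Sigma^{-1}$, then
$$V=1+\eta(a-m)^T\Sigma^{-1}(a-m)+\sum_i(s_i-1-\log s_i).$$
The function $s-1-\log s$ is bounded below by each of $0$, $s/2-1$ and $-1-\log s$. This gives the first three claims. The last follows from $\Psi_0\le2$. □

In Sections 3–5, a prime marks a quantity after one more iteration.

**Lemma 3.2.** *For both rules, $\log\det\Sigma'-\log\det\Sigma\le\beta\operatorname{tr}S$ and*
$$|y'|^2-|y|^2\le-2\alpha\langle y,\bar z\rangle-\beta\,y^TSy+4\beta^2|Sy|^2+4\alpha^2|\bar z|^2.\tag{3.2}$$

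**Proof.** Let $M=I+\beta S$. The first claim is the inequality $\log\det M\le\operatorname{tr}(M-I)$. Since $S\succeq-I$, we have $\|M^{-1}\|\le2$. Now $|y'|^2=(y-\alpha\bar z)^TM^{-1}(y-\alpha\bar z)$, and
$$M^{-1}=I-\beta SM^{-1}=I-\beta S+\beta^2SM^{-1}S .$$
Expanding, we obtain the two linear terms of (3.2) and a remainder of at most
$$2\beta^2|Sy|^2+4\alpha\beta|Sy||\bar z|+2\alpha^2|\bar z|^2\le4\beta^2|Sy|^2+4\alpha^2|\bar z|^2.\qquad\square$$

Let $\tau$ be the first iteration in which a point of $K$ is drawn, and let $\tilde V_t=V_t1_{\tau>t}$.

**Lemma 3.3.** *Let $\delta>0$. Suppose that, whenever $\tau>t$ and $V_t\le20V_0$, the conditional expectation of $\tilde V_{t+1}$ is at most $V_t-\delta$. Then $\mathbb P(\tau>T)\le1/10$ for all integers $T\ge20V_0/\delta$.*

**Proof.** Let $\sigma$ be the first $t$ with $\tilde V_t=0$ or $\tilde V_t>20V_0$. Then $\tilde V_{t\wedge\sigma}+\delta(t\wedge\sigma)$ is a nonnegative supermartingale starting at $V_0$. On the event $\tau>T$, its value at time $T$ is at least $20V_0$. Apply Markov's inequality. □

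## 4. The cross-entropy method

Consider one iteration of rule (CE), and let $s=f(x_{k+1})$. If $s\le f_0$, a point of $K$ has been drawn. If $s>f_0$, then, conditionally on $s$, the elite vectors taken in random order are independent samples from $\gamma$ conditioned on the convex set
$$A=\{z: f(m+Hz)<s\}.$$
This set contains every test point $y$. In the notation of Section 2,
$$\mathbb E[\bar z\mid s]=\mu,\qquad\mathbb E[S\mid s]=\Gamma-I.\tag{4.1}$$

The distribution of $f(m+Hz)$ has no atoms above $f_0$. By the quantile transformation, $q=\gamma(A)$ therefore agrees on $\{s>f_0\}$ with the $(k+1)$st smallest, $U$, of $N$ independent uniform variables on $[0,1]$. We have
$$\mathbb E\frac1U=\frac Nk,\qquad\mathbb E(1-U)=\frac{N-k}{N+1}.\tag{4.2}$$

Next, $S+I$ is the average of $vv^T$ over the vectors $v=(z_i-z_j)/\sqrt2$, $i<j\le k$. With the elite in random order, each such $v$ is centred and log-concave with covariance $\Gamma\preceq I$. By (G3) and Cauchy–Schwarz,
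$$\mathbb E|v|^4\le Cn^2,\qquad \mathbb E|v|^2\langle v,y\rangle^2\le Cn|y|^2 .$$
Together with (2.1), this yields
$$\mathbb E\big[|Sy|^2\mid s\big]\le Cn|y|^2,\qquad\mathbb E\big[|\bar z|^2\mid s\big]\le n+2\log(1/q).\tag{4.3}$$

**Proposition 4.1.** *Let $b^2=4\log(2N/\beta)$. There is an absolute constant $C_1\ge1$ such that, if*
$$2b^2\beta\sqrt\Psi\le\alpha,\tag{4.4}$$
*then $\mathbb E\big[(\Psi'-\Psi)1_{s>f_0}\big]\le C_1\alpha n\ell$.*

**Proof.** By (4.1), the first two terms of (3.2) have conditional expectation
$$X=-2\alpha\langle y,\mu\rangle+\beta\,y^T(I-\Gamma)y.$$
Call $(s,\xi)$ *good* if $q\ge e^{-b^2/4}$ and $|y|\le\alpha/(\beta b)$. In this case $|y|\le1/\beta\le e^{b^2/4}$, so Lemma 2.3 applies. Since $\langle y,\mu\rangle+3n\ge0$, it gives
$$X\le-2\alpha\langle y,\mu\rangle+2\alpha\big(\langle y,\mu\rangle+3n\big)=6\alpha n .$$

By (4.4), $(1+b)\sqrt\Psi\le\alpha/(\beta b)$. Hence (4.2) and (3.1) bound the probability of the bad case by $(N+2)e^{-b^2/4}\le\beta$. In that case we still have, by (2.3), (3.1) and (4.4),
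$$X\le2\alpha n+2\beta n\Psi\le2\alpha n+\alpha n/\beta.$$
It follows that $\mathbb E[X1_{s>f_0}]\le7\alpha n$.

By (4.3) and (4.2), the last two terms of (3.2) contribute at most $C\beta^2n\Psi+4\alpha^2(n+2\log N)$. By (4.4), this is at most $C\alpha n\ell$. □

**Proof of Theorem 1.1.** Choose
$$\eta=\frac\beta{15C_1\alpha n\ell}\le1 .$$
Since $\log(1/\eta)\le CL$, Lemma 3.1 gives $V_0\le CnL$. Suppose $V\le20V_0$. Then
$$\Psi\le CnL/\eta\le C\alpha n^2L\ell/\beta .$$
As $b^2\le8\ell$, the hypothesis on $\beta$ implies
$$4b^4\beta^2\Psi\le C\alpha\beta n^2L\ell^3\le\alpha^2.$$
So (4.4) holds.

On $\{s>f_0\}$, Lemmas 3.2 and 2.2 bound the conditional expectation of the change in $\log\det\Sigma$ by $-\beta(1-U)/3$. On $\{s\le f_0\}$, we have $\tilde V'-V=-V\le-1\le-\beta(1-U)/3$. Moreover, $\mathbb E(1-U)\ge2/5$ because $2\le k\le N/2$. Proposition 4.1 now yields
$$\mathbb E\tilde V'-V\le\eta C_1\alpha n\ell-\frac{2\beta}{15}=-\frac\beta{15}.$$
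The first assertion follows from Lemma 3.3.

With the divisor $k$, the matrix $\Gamma/k$ is subtracted from $\mathbb E[S\mid s]$, and (4.3) remains valid. This only improves the estimate for $\log\det\Sigma$. The estimate for the change in $\eta\Psi$ increases by at most $\eta\beta\Psi/k\le C\beta nL/k$. For $k\ge CnL$ this is at most $\beta/30$, and Lemma 3.3 applies again. □

## 5. Covariance matrix adaptation

We now assume the hypotheses of Theorem 1.3. Let
$$f_0=f(a)+\varepsilon,\qquad K=\{f\le f_0\},\qquad r=\frac\varepsilon{2G},\qquad\eta=\frac\beta{2\alpha}.$$
Ranking by $\max(f,f_0)$ instead of $f$ does not affect $\tau$, and we shall do so. Again $V_0\le CnL$. Throughout this section we consider a state with $V\le20V_0$, so that
$$V\le CnL,\qquad\eta\Psi\le CnL.\tag{5.1}$$

We first express the expected update by integrals over convex sets. Work in the coordinates $z$ and let $q_0=\gamma(K)$. For $q_0<q<1$, let $A_q$ be the sublevel set of Gaussian measure $q$. Let $\omega(z)$ be $N$ times the expected weight received by a sample located at $z$. On the boundary of $A_q$ it equals
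$$W(q)=N\sum_{i=1}^Nw_i\binom{N-1}{i-1}q^{i-1}(1-q)^{N-i}.$$
Here $W(0)=Nw_1$ and $W(1)=0$. Denoting $-dW/dq$ by $h$, we have
$$h(q)=N(N-1)\sum_{i<N}(w_i-w_{i+1})\binom{N-2}{i-1}q^{i-1}(1-q)^{N-1-i}\in[0,N^2w_1].$$
On $K$, the function $\omega$ is a constant not smaller than $W(q_0)$. Thus, for some $\omega_0\ge0$,
$$\omega=\omega_01_K+\int_{q_0}^11_{A_q}\,h(q)\,dq,\qquad0\le\omega\le N.\tag{5.2}$$

All sets in (5.2) contain every test point. Lemma 2.1 therefore remains true for integration against $\omega\,d\gamma$. Since
$$\mathbb E\bar z=\int z\,\omega\,d\gamma,\qquad \mathbb ES=\int(zz^T-I)\,\omega\,d\gamma,$$
we get in particular
$$\nu(y):=\langle y,\mathbb E\bar z\rangle-\operatorname{tr}\mathbb ES\ \ge\int_{q_0}^1\nu_{A_q}(y)\,h(q)\,dq\ge0.\tag{5.3}$$
In words, any growth of the volume is paid for by progress of the mean. The next lemma shows that there is a definite surplus.

**Lemma 5.1.** *If $q_0<1/(4N)$, then $\nu(y)\ge c/(NnL)$ for every test point.*

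**Proof.** The convex function $g(z)=f(m+Hz)-f(a)-\varepsilon/2$ satisfies $g(y)\le0$. Write $A_q=\{g\le e^{u(q)}\}$. The function $u$ is continuous and strictly increasing. By convexity, for $0<s<1$,
$$y+s(A_q-y)\subseteq\{g\le se^{u(q)}\}.$$
For $s$ near 1, the right-hand side is $A_{\tilde q}$, where $u(q)-u(\tilde q)=-\log s$. By (2.2),
$$q-\tilde q\le(\nu_{A_q}(y)+o(1))(1-s).$$
Letting $s\uparrow1$ gives $\nu_{A_q}(y)\,du/dq\ge1$ wherever $u$ is differentiable.

Let $J=[q_1,1-q_1]$, where $q_1=1/(4N)$. By Cauchy–Schwarz and (5.3),
$$\Big(\int_J\sqrt h\,dq\Big)^2\le\nu(y)\,\big(u(1-q_1)-u(q_1)\big).\tag{5.4}$$
Since $\int_0^1h=Nw_1$ and $h\le N^2w_1$, we have $\int_Jh\ge Nw_1/2$. So the left side of (5.4) is at least $w_1/4\ge1/(4N)$.

It remains to bound the range of $u$. Clearly $u(q_1)\ge\log(\varepsilon/2)$. With probability at least $1-q_1$ we have $|z|\le2\sqrt{Nn}$. For such $z$, Lemma 3.1 gives
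$$g(z)\le G\|\Sigma\|^{1/2}\big(|z|+\sqrt\Psi\big)\le\frac\varepsilon2\,e^{V/2}\big(2\sqrt N+\sqrt{\eta\Psi}\big).$$
Hence $u(1-q_1)-u(q_1)\le CnL$ by (5.1). □

The following variant of Lemma 2.3 controls the change of shape.

**Lemma 5.2.** *If $y$ is a test point with $\theta:=2\eta|y|\le1$, then*
$$-2\eta\,y^T(\mathbb ES)y\le\nu(y)+CN\big(\theta\sqrt n+\theta^4|y|\big).$$

**Proof.** Assume $y\ne0$, put $p=\langle y,z\rangle$, and take $\psi=(1+2\eta p)_+$ in Lemma 2.1. Where $\psi>0$, the integrand is the polynomial
$$P=(n+p-|z|^2)+2\eta(p^2-|y|^2)+2\eta p\,(n+1-|z|^2).$$
Its norm in $L^2(\gamma)$ is at most $C(\sqrt n+|y|)$. The set $\{\psi=0\}$ has measure at most $e^{-1/(2\theta^2)}\le C\theta^8$. By Cauchy–Schwarz,
$$\int P\omega\,d\gamma\ge-CN\theta^4(\sqrt n+|y|).$$
The first two summands of $P$ integrate to $\nu(y)$ and $2\eta\,y^T(\mathbb ES)y$. The integral of the third is at most $CN\theta\sqrt n$, again by Cauchy–Schwarz. □

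**Proof of Theorem 1.3.** Write $c_0$ for the small constant in the hypotheses. The other constants below do not depend on it. We have $\eta\le c_0/(N^4n^4L^3)$. By (3.1) and (5.1),
$$\mathbb E_\xi\theta\le C\sqrt{\eta nL},\qquad|y|\le Cn\sqrt{L/\eta},\qquad\theta\le Cn\sqrt{\eta L}\le1 .$$
The average of the error term in Lemma 5.2 is therefore at most
$$CN\big(n\sqrt{\eta L}+n^5L^{5/2}\eta^{3/2}\big)\le\frac{C\sqrt{c_0}}{NnL}.$$
Convexity of the squared norm and $\omega\le N$ give
$$\mathbb E|\bar z|^2\le Nn,\qquad\mathbb E|Sy|^2\le N(n+1)|y|^2.\tag{5.5}$$

Now apply Lemma 3.2. Because $2\alpha\eta=\beta$, the contributions of $\langle y,\bar z\rangle$ and $\operatorname{tr}S$ combine to $-\beta\nu(y)$. Lemma 5.2 and (5.5) then yield
$$\begin{aligned}
\mathbb EV'-V&\le\beta\Big(-\tfrac12\mathbb E_\xi\nu(y)+\frac{C\sqrt{c_0}}{NnL}+C\beta Nn^2L+C\alpha Nn\Big)\\
&\le\beta\Big(-\tfrac12\mathbb E_\xi\nu(y)+\frac{C\sqrt{c_0}}{NnL}\Big).
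\end{aligned}$$
Let $c_0$ be small. If $q_0<1/(4N)$, the right side is at most $-c\beta/(NnL)$ by Lemma 5.1.

If $q_0\ge1/(4N)$, the right side is at most $1/10$ by (5.3). In this case the iteration draws a point of $K$ with probability at least $1-e^{-1/4}>1/5$. As $V'\ge1$, we get $\mathbb E\tilde V'\le V-1/10$.

In both cases Lemma 3.3 applies with $\delta=c\beta/(NnL)$. □

**Remark.** Theorem 1.3 also holds for the exponential natural evolution strategy of [8], with equal rates for scale and shape. That method uses $w_i-1/N$ in place of $w_i$, the matrix $S=\sum(w_i-1/N)z_iz_i^T$, and $e^{\beta S}$ in place of $I+\beta S$.

Indeed, $\mathbb E\bar z$ and $\mathbb ES$ are unchanged, and $\log\det e^{\beta S}=\beta\operatorname{tr}S$. Let $Z=\sum|z_i|^2\ge\|S\|$. Taylor's formula gives (3.2) with its last two terms multiplied by $e^{\beta Z}$. This factor changes the variance of the Gaussians to $(1-2\beta)^{-1}\le2$ and their total mass to $(1-2\beta)^{-Nn/2}\le2$. So the bounds (5.5) hold with this factor inserted, up to absolute constants, and the rest of the proof is the same.

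## 6. A lower bound

The idea behind Theorem 1.2 is to make the method work for a long time on half of the coordinates before the other half matters. Meanwhile the covariance in the idle coordinates is driven by noise alone. Unless $\beta$ is small, it degenerates before it is needed.

Let $d=\lfloor n/2\rfloor$, and split $x=(x^{(1)},x^{(2)})$ with $x^{(1)}\in\mathbb R^d$. Matrices are split accordingly. In this section put
$$\ell=\log(nL),\qquad\rho=e^{-L/2},\qquad Q=\{x:\|x^{(1)}\|_\infty\le\rho\}.$$
The hypotheses of Theorem 1.2 imply $L\ge C\ell$ and $NT\le n^3L^2$.

For every convex function with null level sets, (4.1) and (G1) show that

$$u^T\Sigma_tu\ \text{ is a nonnegative supermartingale for each fixed }u.\tag{6.1}$$

We first study the *reference run*, in which the objective is $\|x^{(1)}\|_\infty$. Since $H$ is lower triangular, the ranking depends only on the vectors $z_i^{(1)}$. The first $d$ coordinates thus perform the cross-entropy method in $\mathbb R^d$. Set
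$$\chi=c\min\big(\beta^2d^2/k,\ \beta d\big),\qquad t_0=\lceil21n\ell/\chi\rceil,$$
so that $\chi t_0\le22n\ell$.

**Lemma 6.1.** *With probability at least $0.99$, there is a vector $u$ with $|u^{(2)}|=1$ and $u^T\Sigma_{t_0}u\le(nL)^{-20}$ in the reference run.*

**Proof.** Let $\Xi=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ and $M=I+\beta S$. An iteration multiplies $\det\Xi$ by $\det M/\det M_{11}\le\det M_{22}$. Here $M_{22}=(1-\beta)I+\beta\hat\Gamma$, where $\hat\Gamma$ is the sample covariance of $k$ independent standard Gaussian vectors.

The matrix $(k-1)\hat\Gamma$ is distributed as a Gram matrix of independent standard Gaussian vectors in $\mathbb R^{k-1}$. By Gram–Schmidt, a principal minor of $\hat\Gamma$ of order $j$ has expectation
$$\prod_{i=0}^{j-1}\Big(1-\frac i{k-1}\Big)_+\le e^{-j(j-1)/(2k)}.$$
Expanding in principal minors, we obtain
$$\mathbb E\det M_{22}\le\mathbb E\,e^{-J(J-1)/(2k)}\le e^{-\chi},$$
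where $J$ is binomial with parameters $n-d\ge d\ge2$ and $\beta$. For the last inequality, use $\mathbb P(J\ge2)\ge c\beta^2d^2$ if $\beta d\le100$. Otherwise use Chernoff's bound $\mathbb P(J\le\beta d/2)\le e^{-\beta d/8}$.

Hence, with probability at least $0.99$,
$$\det\Xi_{t_0}\le100e^{-21n\ell}\le(nL)^{-20n}.$$
The smallest eigenvalue of $\Xi$ is the minimum of $u^T\Sigma u$ over $|u^{(2)}|=1$, and the claim follows. □

**Lemma 6.2.** *With probability at least $0.98$, the reference run draws no point of $Q$ in its first $t_1=\min(T,t_0)$ iterations.*

**Proof.** Consider $Y=\operatorname{tr}\Sigma_{11}-\log\det\Sigma_{11}-d\ge0$, which starts at zero. By (6.1), its expected increase in one iteration is at most $\mathbb E[-\log\det M_{11}]$. We show that this has a bound $\delta$, independent of the state, with $t_1\delta\le dL/400$.

*Case 1: $\beta d\ge k$.* Since $M_{11}\succeq(1-\beta)I$, we may take $\delta=2\beta d\le C\chi$. Then $t_1\delta\le Cn\ell\le dL/400$.

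*Case 2: $\beta d<k$.* Use the notation of Section 4 in dimension $d$. The matrix $S_{11}+I$ is an average of matrices $vv^T$ with $\mathbb E|v|^4\le Cd^2$, and disjoint pairs give independent terms. Hence, in the Frobenius norm,
$$\mathbb E\big[\|S_{11}\|_F^2\mid s\big]\le\|I-\Gamma\|_F^2+Cd^2/k\le\operatorname{tr}(I-\Gamma)+Cd^2/k .$$
The set $A$ is a parallelepiped, so Lemma 2.4 and (4.2) give $\mathbb E\operatorname{tr}(I-\Gamma)\le C\ell N/k$. As $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, we may take
$$\delta=C\beta\ell N/k+C\chi .$$
In this case $(\beta t_1)^2\le\beta^2t_0T\le C\ell kT/n$. The hypothesis on $NT$ therefore gives
$$t_1\delta\le C\Big(\frac{\ell^3N^2T}{kn}\Big)^{1/2}+Cn\ell\le\frac{dL}{400}.$$

In either case, $Y_t+\delta(t_1-t)$ is a nonnegative supermartingale for $t\le t_1$. By the maximal inequality, with probability at least $0.99$ we have $Y_t\le dL/4$ throughout. Whenever $Y_t\le dL/4$, we have $\det\Sigma_{11}\ge e^{-dL/2}$. A new sample then lies in $Q$ with probability at most
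$$(2\rho)^d(2\pi)^{-d/2}e^{dL/4}\le e^{-L/2}.$$
Finally, $NTe^{-L/2}\le0.01$. □

**Proof of Theorem 1.2.** Choose $p$ uniformly in $[-\rho/n,\rho/n]^d\times[-1/n,1/n]^{n-d}$, and let
$$f_p(x)=\max\big\{\|x^{(1)}\|_\infty-\rho/2,\ \rho^2|x-p|\big\}.$$
This function is convex and 1-Lipschitz, its level sets are null, and $\{f_p\le\rho^2r\}=p+B_r\subseteq Q$. We run the method on $f_p$ with the same Gaussian vectors as the reference run.

With probability at least $0.99$, all these vectors in the first $T$ iterations have norm at most $Z=10\sqrt{nNT}$. By (6.1), with probability at least $0.99$ the reference run satisfies $\operatorname{tr}\Sigma_t\le100n$ at all times. Its samples in the first $T$ iterations then have norm at most
$$10\sqrt n\,TZ\le(nL)^6\le1/(2\rho)-1 .$$
At points of this size outside $Q$, we have $f_p=\|x^{(1)}\|_\infty-\rho/2$. On the further event of Lemma 6.2, the two runs therefore agree for $t_1$ iterations and miss $p+B_r$. If $T\le t_0$, the target is thus hit with probability at most $0.04$.

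Suppose $T>t_0$, and take $u$ from Lemma 6.1. Both $u$ and the mean $m_{t_0}$ of the reference run are independent of $p$. Apply (6.1) to the run on $f_p$ from time $t_0$ on. Except with probability $0.01$, it maintains $u^T\Sigma_tu\le100(nL)^{-20}$. All its later samples up to time $T$ then satisfy
$$|\langle u,x-m_{t_0}\rangle|\le10(nL)^{-10}TZ\le(nL)^{-4}.$$
Hitting $p+B_r$ consequently requires
$$|\langle u,p-m_{t_0}\rangle|\le(nL)^{-4}+r|u|.\tag{6.2}$$
Conditioning on all but one coordinate of $p$ shows that the density of $\langle u,p\rangle$ is at most $\frac12n^{3/2}\min\{1,1/(\rho|u|)\}$. So (6.2) has probability at most
$$n^{3/2}\big((nL)^{-4}+r/\rho\big)\le0.01 .$$

The exceptional probabilities add up to at most $0.07$. In either case, some fixed $p$ has the required property. □

## 7. Applications

We return to the problem that motivated [6]. Let $g_0$ and $g$ be finite convex functions on $\mathbb R^n$. Suppose that $g_0$ is to be minimized over $P=\{g\le0\}$, and that we are given a certificate
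$$m_0+B_\rho\subseteq P\subseteq m_0+B_R .$$
For a linear program, $g$ is the largest constraint violation. Rank trial points in the obvious way: feasible points come first, ordered by $g_0$, and infeasible points follow, ordered by $g$.

**Corollary 7.1.** *Let $0<\varepsilon<1$ and $L=\log\big(8nR/(\varepsilon\rho)\big)$. Run the cross-entropy method from $(m_0,R^2I)$ with this ranking and with*
$$N=4,\qquad k=2,\qquad\alpha=1,\qquad\beta=\frac c{n^2L\log^3(nL)} .$$
*With probability at least $9/10$, within $O(n^3L^2\log^3(nL))$ iterations it draws a point $x\in P$ with*
$$g_0(x)\le\min_Pg_0+\varepsilon\big(\max_Pg_0-\min_Pg_0\big).$$

**Proof.** The ranking is that of the function $f$ which equals $g_0$ on $P$ and $\max_Pg_0+g$ outside $P$. Its sublevel sets are convex. Let $f_0$ be the right side of the claimed inequality. A convex function has null level sets above its infimum, so the level sets of $f$ above $f_0$ are null. If $x^*$ is optimal, then $\{f\le f_0\}$ contains the ball $(1-\varepsilon)x^*+\varepsilon(m_0+B_\rho)$. Apply Theorem 1.1 with $r=\varepsilon\rho$, as in (1.1). □

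Independent repetitions reduce the failure probability to any $\delta>0$ at the cost of a factor $O(\log(1/\delta))$. The procedure needs no separate rounding phase, no separating hyperplanes and no uniform samples from $P$.

Our upper bounds require an initial distribution wide enough to reach the target, and learning rates chosen with the desired accuracy in mind. They do not cover diagonal covariance matrices, or CMA-ES with its default rates, evolution paths and step-size control. We leave open whether rule (W) with $\alpha=1$ attains the bound (1.1).
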